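# THE DIFFERENTIAL CORRECTION ALGORITHM ON ARBITRARY COMPACT SETS: CONVERGENCE AND WORST-CASE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original differential correction algorithm is known to converge on a finite set, and to do so quadratically when the best approximation is normal. We study what happens without these hypotheses. It is proved that the maximum errors tend to the minimax error on every compact set, for all generalized rational families, and from every start with a positive denominator. If the denominator has $n+1$ coefficients, and if a best approximation exists or the set is finite, then the excess error after $k$ iterations is $O(k^{-1/n})$. This exponent is sharp for every $n\ge1$ when any solution of each subproblem may be selected. For ratios of polynomials on an interval, $n$ can be replaced by the defect if the defect is positive. We also give a renormalized algorithm, with at most two linear programs per iteration. It converges quadratically, without normality, for ratios of polynomials on an interval and for every solvable problem on a finite set.

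## 1. Introduction

Let $f$ be a continuous real function on a compact metric space $X$, which is to be approximated by

$$R(x)=P(x)/Q(x)=\sum_{i=0}^m p_i\phi_i(x)\Big/\sum_{j=0}^n q_j\psi_j(x),\qquad n\ge1. \tag{1.1}$$

Each of the sets $\{\phi_i\}$ and $\{\psi_j\}$ consists of continuous functions that are linearly independent on $X$. We call $(P,Q)$ *admissible* if $Q>0$ on $X$, and we suppose that admissible pairs exist. With $\|\cdot\|$ denoting the maximum norm on $X$, the minimax error is

$$\Delta^*=\inf\{\|f-P/Q\| : (P,Q)\text{ admissible}\}. \tag{1.2}$$

If the infimum is attained, $R^*=P^*/Q^*$ denotes a best approximation.

By the *classical case* we mean that $X$ is an infinite compact subset of the real line, $\phi_i=x^i$ and $\psi_j=x^j$. In this case, if $R^*=A/B$ in lowest terms, its *defect* is $d=\min(m-\deg A,\ n-\deg B)$, with $d=n$ when $A=0$. It is *normal* if $d=0$. When $X$ is an interval a best approximation always exists [2], but it need not be normal.

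The original differential correction algorithm (ODC) is due to Cheney and Loeb [3]. It starts from an admissible pair $(P_0,Q_0)$ that satisfies

$$\max_j|q_j|\le1. \tag{1.3}$$

Given $R_k=P_k/Q_k$ and $\Delta_k=\|f-R_k\|$, it takes $(P_{k+1},Q_{k+1},w_k)$ to be any triple that maximizes $w$ subject to (1.3) and

$$|f(x)Q(x)-P(x)|\le\Delta_kQ(x)-wQ_k(x),\qquad x\in X. \tag{1.4}$$

This is a linear program, which is semi-infinite if $X$ is infinite, and we suppose that it is solved exactly. We write $e_k=\Delta_k-\Delta^*$. If $e_k=0$ the calculation stops, and all later iterates are taken to equal the last one.

Barrodale, Powell and Roberts [1] proved that $e_k\to0$ when $X$ is finite, and that the convergence is quadratic when there is a normal best approximation and there are enough data points. Dua and Loeb [6] obtained the quadratic rate for normal problems on an interval. Cheney and Powell [4] treated the general form (1.1). They proved superlinear convergence under hypotheses that include uniqueness, and showed that the rate can be linear when there is no best approximation. Other authors change the problem by bounding the denominator away from zero (Kaufman and Taylor [11]), and superlinear methods for such restricted problems are given by Hettich and Zencke [9] and Gugat [8].

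Two basic questions remain. Does ODC converge for every problem of the form (1.2)? How slow can it be? The difficulty is that $\min Q_k$ may tend to zero, and we shall see that this can happen even for $f(x)=|x|$. In [1] it is overcome by following the product of the values of $Q_k$ at all the data points, which requires $X$ to be finite. We know of no earlier convergence proof that covers all compact sets and all bases without further hypotheses, nor of an earlier sharp worst-case rate.

Both questions are answered in §2. We prove that $e_k\to0$ always, with an explicit bound that does not involve the number of points. If a best approximation exists, or if $X$ is finite, then $e_k=O(k^{-1/n})$. This rate is attained for every $n$, by an unfavourable choice among the solutions of the subproblems.

We then show that the slow convergence can be removed by changing the normalization. Let $\kappa(Q)=\max Q/\min Q$. The renormalized algorithm (RDC) starts from any admissible pair and keeps a number $T$, initially 1. Its $k$th iteration has two steps.

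(i) If $\kappa(Q_k)>2T$, minimize $t$ subject to

$$1\le Q\le t,\qquad |fQ-P|\le\Delta_kQ\quad\text{on }X. \tag{1.5}$$

Replace $(P_k,Q_k)$ by a solution, $\Delta_k$ by its error, and $T$ by the least $t$.

(ii) Obtain $(P_{k+1},Q_{k+1},w_k)$ by maximizing $w$ subject to (1.4) and

$$Q\le Q_k\quad\text{on }X. \tag{1.6}$$

Provided that a best approximation exists, RDC converges quadratically in the classical case and on finite sets, and superlinearly in general. The customary treatment of degeneracy on an interval is to try lower degrees in turn (see [7]). RDC needs neither this search nor a prescribed bound on the denominator. In §3 the two algorithms are compared on an example that can be solved in closed form.

## 2. Theory

Theorems 1, 2 and 3 concern ODC. They give respectively its convergence, its rate, and the sharpness of that rate. Theorem 4 concerns RDC.

We first record three inequalities, which are essentially those of [1]. Let $M=\max_x\sum_j|\psi_j(x)|$, so that (1.3) implies $\|Q\|\le M$. The subproblem has a solution, because its feasible triples with $w\ge0$ form a nonempty compact set. Let $(P^+,Q^+)$ be an admissible pair that satisfies (1.3), let $\Delta^+$ be its error, and let $\eta=\min Q^+/M$. Then $Q^+\ge\eta Q_k$. If $\Delta^+<\Delta_k$, substitution of this pair in (1.4) gives

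$$w_k\ge\eta(\Delta_k-\Delta^+)>0. \tag{2.1}$$

The left side of (1.4) is nonnegative, so

$$Q_{k+1}\ge(w_k/\Delta_k)Q_k, \tag{2.2}$$

and the new pair is admissible. Dividing (1.4) by $Q_{k+1}$ gives

$$\Delta_k-\Delta_{k+1}\ge w_k/L_k,\qquad L_k=\max_x Q_{k+1}(x)/Q_k(x). \tag{2.3}$$

Thus, while $\Delta_k$ is well above $\Delta^+$, progress can be poor only if the denominator grows by a large factor somewhere, and by (2.2) it cannot shrink by a large factor anywhere. We need a quantity that registers growth at a single point, however many points $X$ has. We use the determinant that defines weighted Fekete points, with the reciprocal of the denominator as the weight. The point of greatest growth can then be exchanged into the determinant.

**THEOREM 1.** *Let $(P^+,Q^+)$ be any admissible pair that satisfies (1.3), let $\Delta^+$ and $\eta$ be as above, and let $\eta_0=\min Q_0/M$. Then ODC gives*

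$$\Delta_K\le\Delta^++\Delta_0\left[\frac{2}{K\,(\eta\,\eta_0^{1/K})^{n+1}}\right]^{1/n},\qquad K=1,2,\dots. \tag{2.4}$$

*Consequently $\Delta_k\to\Delta^*$, whether or not a best approximation exists.*

*Proof.* We need two lemmas. Let $\mathcal V$ be a space of continuous real functions on $X$ with basis $v_0,\dots,v_r$, where $r\ge1$. For a member $V$ of $\mathcal V$ that has no zeros, define

$$D(V)=\max_{x_0,\dots,x_r\in X}\left|\det\left[\frac{v_j(x_i)}{V(x_i)}\right]_{i,j=0}^r\right|. \tag{2.5}$$

The maximum is attained by compactness, and it is positive because the $v_j$ are independent.

**LEMMA 1.** *Let $V,W\in\mathcal V$ have no zeros, let $|W/V|\ge c>0$ on $X$, and let $L=\|W/V\|$. Then*

$$c^rL\,D(W)\le(r+1)D(V). \tag{2.6}$$

*Proof of lemma.* Let $u(x)$ be the row vector with components $v_j(x)/W(x)$. Let $x_0,\dots,x_r$ attain $D(W)$, and let $|W(\xi)/V(\xi)|=L$. The rows $u(x_i)$ are a basis of $\mathbb R^{r+1}$, so we may write

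$$u(\xi)=\sum_{i=0}^r l_i\,u(x_i).$$

Since $W$ belongs to $\mathcal V$, the scalar product of its coefficient vector with $u(x)$ equals 1 for every $x$. Hence $\sum l_i=1$, and $l_i\ge1/(r+1)$ for some $i$.

Replacing this $x_i$ by $\xi$ multiplies the determinant by $l_i$. Now change the divisor in every row from $W$ to $V$. The row belonging to $\xi$ is multiplied by a number of modulus $L$, and each of the other $r$ rows by a number of modulus at least $c$. The resulting determinant has modulus at least $c^rLD(W)/(r+1)$ and at most $D(V)$, which proves the lemma.

**LEMMA 2.** *Let $V_0,\dots,V_K\in\mathcal V$ have no zeros, and let $|V_K|\le H|V_0|$. Suppose that $\alpha,\beta,\varepsilon_0,\dots,\varepsilon_K$ are positive and that, for $0\le k<K$,*

$$|V_{k+1}|\ge\alpha\varepsilon_k|V_k|,\qquad \varepsilon_k-\varepsilon_{k+1}\ge\frac{\beta\varepsilon_k}{\|V_{k+1}/V_k\|}. \tag{2.7}$$

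*Then*

$$\varepsilon_K^{\,r}\le\frac{2H^{(r+1)/K}}{\alpha^r\beta K}. \tag{2.8}$$

*Proof of lemma.* We use in turn the convexity of $\varepsilon^{-r}$, the second part of (2.7), and Lemma 1 with $c=\alpha\varepsilon_k$. They give

$$\varepsilon_{k+1}^{-r}-\varepsilon_k^{-r}\ \ge\ \frac{r(\varepsilon_k-\varepsilon_{k+1})}{\varepsilon_k^{r+1}}\ \ge\ \frac{r\beta}{\varepsilon_k^r\|V_{k+1}/V_k\|}\ \ge\ \frac{r\alpha^r\beta}{r+1}\,\frac{D(V_{k+1})}{D(V_k)}.$$

Summing over $k$ and applying the inequality of the arithmetic and geometric means, we obtain

$$\varepsilon_K^{-r}\ge\tfrac12\alpha^r\beta K\,[D(V_K)/D(V_0)]^{1/K}.$$

Definition (2.5) shows that $D(V_K)\ge H^{-(r+1)}D(V_0)$, and the lemma follows.

Returning to the theorem, we may assume that $\Delta_K>\Delta^+$. Take $V_k=Q_k$, $r=n$ and $\varepsilon_k=\Delta_k-\Delta^+$. By (2.1)–(2.3), the hypotheses of Lemma 2 hold with $\alpha=\eta/\Delta_0$, $\beta=\eta$ and $H=1/\eta_0$, and (2.8) becomes (2.4).

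The limit of the decreasing sequence $\Delta_k$ is therefore at most $\Delta^+$. Every admissible pair can be scaled to satisfy (1.3), so the limit is $\Delta^*$. This proves Theorem 1.

The constants in (2.4) can only improve when $X$ is replaced by a closed subset on which the bases remain independent. Hence one bound serves for all such discretizations of a problem.

**THEOREM 2.** *The following statements hold for ODC.*

(a) *If a best approximation exists, or if $X$ is finite, then $e_k=O(k^{-1/n})$.*

(b) *In the classical case, suppose that there is a best approximation of defect $d$. If $d\ge1$ then $e_k=O(k^{-1/d})$, and if $d=0$ then $e_{k+1}=O(e_k^2)$.*

*Proof.* We use two more lemmas, which are needed again for Theorem 4. We say that the *Haar condition* holds if a best approximation $R^*$ exists and every nonzero member of the space

$$\mathcal E=\operatorname{span}\{\phi_0,\dots,\phi_m,\ R^*\psi_0,\dots,R^*\psi_n\}$$

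has fewer than $\dim\mathcal E$ zeros in $X$.

In the classical case this condition holds whenever $R^*=A/B$ exists, whatever its defect. Indeed $B$ divides $Q^*$, so it has no zeros in $X$. The kernel of the map $(P,Q)\mapsto P-R^*Q$ consists of the pairs $(AS,BS)$ with $\deg S\le d$. Thus $\dim\mathcal E=m+n+1-d$, while each member $(PB-QA)/B$ of $\mathcal E$ has a numerator of degree at most $m+n-d$.

The next lemma replaces the strong unicity theorem that is used in [1]. Its second case adapts the proof of that theorem in [2], but it measures distance to the set of all representations of $R^*$, and so it does not require normality.

**LEMMA 3.** *Suppose that a best approximation exists, and that $X$ is finite or the Haar condition holds. Then there is a constant $\gamma$ such that, for every admissible pair $(P,Q)$ with error $\Delta^*+e$, some pair $(\hat P,\hat Q)$ satisfies*

$$|f\hat Q-\hat P|\le\Delta^*|\hat Q|,\qquad \|Q-\hat Q\|\le\gamma e\|Q\|. \tag{2.9}$$

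*Under the Haar condition we may also require that*

$$\hat P=R^*\hat Q,\qquad \|P-R^*Q\|\le\gamma e\|Q\|. \tag{2.10}$$

*Proof of lemma.* Hoffman's theorem [10] states that the distance from a point to the solution set of a fixed, finite, consistent system of linear inequalities is at most a constant times the greatest violation. If $X$ is finite, we apply it to the system $\pm(fQ-P)\le\Delta^*Q$. The given pair violates this system by at most $e\|Q\|$, so (2.9) follows.

Now assume the Haar condition. Let $Z$ be the compact set of pairs $(x,\sigma)$ such that $x\in X$, $\sigma=\pm1$ and $\sigma[f(x)-R^*(x)]=\Delta^*$. We claim that there is a constant $\gamma_1>0$ for which

$$\max_{(x,\sigma)\in Z}[-\sigma E(x)]\ge\gamma_1\|E\|,\qquad E\in\mathcal E. \tag{2.11}$$

This is clear if $\Delta^*=0$, so let $\Delta^*>0$. No function $E=P-R^*Q$ has $\sigma E(x)>0$ throughout $Z$, because otherwise

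$$\frac{P^*+tP}{Q^*+tQ}=R^*+\frac{tE}{Q^*+tQ}$$

would be better than $R^*$ for small $t>0$. By the separation theorem, zero lies in the convex hull of the functionals $E\mapsto\sigma E(x)$, $(x,\sigma)\in Z$. Hence there are positive weights $\lambda_i$ and members $(x_i,\sigma_i)$ of $Z$, with distinct $x_i$, such that

$$\sum_i\lambda_i\sigma_iE(x_i)=0,\qquad E\in\mathcal E.$$

The Haar condition forces the number of these points to exceed $\dim\mathcal E$. If $\sigma E(x)\ge0$ throughout $Z$, then $E$ vanishes at all of them, so $E=0$. The left side of (2.11) is therefore positive on the unit sphere of $\mathcal E$, and the claim follows by compactness.

For the given pair, let $E=P-R^*Q$. On $Z$ we have

$$-\sigma E(x)=Q(x)\{\sigma[f(x)-P(x)/Q(x)]-\Delta^*\}\le e\|Q\|,$$

so $\|E\|\le e\|Q\|/\gamma_1$. The distance from $(P,Q)$ to the kernel of the linear map $(P,Q)\mapsto P-R^*Q$ is at most a constant times $\|E\|$. Taking $(\hat P,\hat Q)$ to be a nearest point of the kernel proves the lemma.

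**LEMMA 4.** *If $X$ is finite, there are positive constants $\mu$ and $\bar e$ with the following property. For every admissible pair $(P,Q)$ with error $\Delta^*+e$, $0<e\le\bar e$, there is an admissible pair $(\hat P,\hat Q)$ with error at most $\Delta^*+e/2$ and with $\mu Q\le\hat Q\le Q$.*

*Proof of lemma.* For $e>0$, the inequalities $\pm(fQ-P)\le(\Delta^*+e)Q$ define a polyhedral cone $\mathcal C(e)$ in the space of coefficients. Its members have $Q\ge0$ and it contains no line, so it is generated by its extreme rays.

Each extreme ray is determined by $m+n+1$ independent active constraints. It is therefore spanned, up to sign, by their vector of signed maximal minors. Thus there is a finite list of pairs $(P^{(l)}_e,Q^{(l)}_e)$, with coefficients that are polynomials in $e$, such that those lying in $\mathcal C(e)$ generate $\mathcal C(e)$.

The residual of each constraint at each of these pairs is a polynomial in $e$, so its sign is constant on some interval $(0,\bar e]$. Hence the same members of the list lie in $\mathcal C(e)$ throughout this interval, and we discard the others. For each remaining $l$ and each $x\in X$, the polynomial $Q_e^{(l)}(x)$ either vanishes identically or is asymptotic, as $e\to0$, to a positive multiple of a power of $e$. After reducing $\bar e$, we therefore have a constant $C$ such that

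$$C^{-1}Q^{(l)}_e\le Q^{(l)}_{e/2}\le C\,Q^{(l)}_e,\qquad 0<e\le\bar e.$$

Write $(P,Q)=\sum t_l(P^{(l)}_e,Q^{(l)}_e)$ with $t_l\ge0$. The pair $C^{-1}\sum t_l(P^{(l)}_{e/2},Q^{(l)}_{e/2})$ satisfies the lemma with $\mu=C^{-2}$.

We now prove the theorem, assuming as we may that every $e_k$ is positive. If a best approximation exists, part (a) is (2.4) with $\Delta^+=\Delta^*$.

If $X$ is finite, Theorem 1 allows us to apply Lemma 4 to $(P_k,Q_k)$ for all large $k$. Since $0<\hat Q\le M$, the coefficients of $\hat Q$ are bounded by a constant $C'$. Substituting $(\hat P,\hat Q)/C'$ in (1.4) gives $w_k\ge\beta e_k$, where $\beta=\mu/(2C')$. By (2.2) and (2.3), Lemma 2 applies to a tail of the sequence, with $V_k=Q_k$, $\varepsilon_k=e_k$ and $\alpha=\beta/\Delta_0$. This proves (a).

For part (b), scale $Q^*$ so that $\max|q_j^*|=1$. Then (2.1) gives $w_k\ge\eta e_k$, with $\eta=\min Q^*/M$. Because (1.4) is homogeneous and $w_k>0$, equality holds in (1.3) for every iterate after the initial one. Theorem 1 and Lemma 3 now show that each limit point of the sequence $Q_k$ has the form $BS$, where $S\ne0$ and $\deg S\le d$.

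Suppose that $d\ge1$. Choose $\delta>0$ so that $B$ has no zeros in the compact set

$$\Omega=\{z\in\mathbb C:\operatorname{dist}(z,X)\le\delta\}.$$

For all large $k$, the polynomial $Q_k$ has at most $d$ zeros in $\Omega$, counting multiplicities. Otherwise we could pass to a subsequence and obtain a limit $BS$ with at least $d+1$ zeros there.

Factorize $Q_k=U_kV_k$ into real polynomials, where $V_k$ contains exactly the zeros in $\Omega$ and $\|U_k\|=1$. For $z\notin\Omega$ and $x,y\in X$ we have $|x-z|/|y-z|\ge\delta/(\delta+\operatorname{diam}X)$. It follows that on $X$

$$\tau\le|U_k|\le1,\qquad Q_k\le|V_k|\le Q_k/\tau,\qquad\text{where }\tau=\left(\frac{\delta}{\delta+\operatorname{diam}X}\right)^n.$$

In particular $|V_{k+1}/V_k|\ge\tau Q_{k+1}/Q_k$ and $\|V_k\|\le M/\tau$. By (2.2) and (2.3), a tail of the sequence satisfies (2.7) with $\varepsilon_k=e_k$, $\alpha=\tau\eta/\Delta_0$ and $\beta=\tau\eta$. Applying Lemma 2 in the space of polynomials of degree at most $d$, we obtain $e_k=O(k^{-1/d})$.

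If $d=0$, the local argument of [1] and [6] applies. Lemma 3, the normalization and the positivity of $Q_k$ give $Q_k/Q^*=1+O(e_k)$ uniformly on $X$. Hence $L_k=1+O(e_k)$ and $w_k\ge e_k\min(Q^*/Q_k)\ge e_k-O(e_k^2)$. Now (2.3) gives $e_{k+1}=O(e_k^2)$. This proves Theorem 2.

**THEOREM 3.** *For each $n\ge1$ there is a problem that has a best approximation, and a sequence of ODC iterates for it, such that*

$$\lim_{k\to\infty}(nk)^{1/n}e_k=1. \tag{2.12}$$

*The numerator and denominator are affine functions of $n$ variables, and $X$ may be taken to be either a simplex or a set of $n+2$ points.*

*Proof.* Let $X$ be the simplex of points $x=(x_0,\dots,x_n)$ with $x_i\ge0$ and $\sum x_i=1$. Denote its vertices by $a_0,\dots,a_n$ and its centroid by $g$. Put

$$s(x)=1-(n+1)\min_i x_i,\qquad f(x)=2s(x)-1. \tag{2.13}$$

Then $0\le s\le1$, and every $x\in X$ can be written as $(1-s)g+sy$ with $s=s(x)$ and $y\in X$.

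For both numerator and denominator use the basis $\psi_0=1$, $\psi_j=(n+1)x_j-1$, $j=1,\dots,n$. We have

$$q_0=Q(g),\qquad q_j=[Q(a_j)-Q(a_0)]/(n+1).$$

Thus a positive $Q$ with $Q(g)=1$ satisfies both $Q<n+1$ and (1.3).

An error less than 1 would require $P(a_i)>0$ for all $i$ and $P(g)<0$, which is impossible for an affine function. Therefore $\Delta^*=1$, and $R^*=0$ is a best approximation. We start from $Q_0=1$ and $P_0=-1/(n+1)$, so that $e_0=1/(n+1)$.

Suppose that $Q_k>0$, $Q_k(g)=1$ and $0<e_k\le1/(n+1)$. Condition (1.4) consists of the inequalities

$$(1-f+e_k)Q+P\ge wQ_k,\qquad (1+f+e_k)Q-P\ge wQ_k. \tag{2.14}$$

Averaging the first over the vertices and adding the second at $g$, we find that $w\le e_kQ(g)\le e_k$.

Let $c_k=e_k/(1+e_k)$. We show that $w=e_k$ is attained by every pair such that

$$Q(g)=1,\qquad Q\ge c_kQ_k,\qquad P=e_k(Q_k-Q). \tag{2.15}$$

The first inequality of (2.14) reduces to $(1-f)Q\ge0$, which is true. Since $Q_k-Q$ vanishes at $g$, the second reduces to

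$$s\,Q(x)\ge s\,e_k[Q_k(y)-Q(y)].$$

The number $e_k[Q_k(y)-Q(y)]$ is at most $Q(y)$, because $Q\ge c_kQ_k$. It is also at most $Q(g)=1$, because $e_kQ_k\le1$. It is therefore at most $Q(x)=(1-s)Q(g)+sQ(y)$, as required.

Among these solutions we select

$$Q_{k+1}(x)=c_kQ_k(x)+(1-c_k)(n+1)x_i,\qquad i\equiv k\pmod{n+1}. \tag{2.16}$$

Since $Q_k(x)\ge x_iQ_k(a_i)$, the ratio $Q_{k+1}/Q_k$ is greatest at $a_i$. Moreover $L_k>1$, because $Q_k(a_i)<n+1$. By (2.15), the error of $R_{k+1}$ at $a_i$ is $1+e_k-e_k/L_k$. Thus (2.3) is an equality, and

$$e_{k+1}=e_k(1-1/L_k). \tag{2.17}$$

In particular $0<e_{k+1}<e_k$, so the construction continues indefinitely. By Theorem 1, $e_k\to0$.

For $k>n$, and with $i$ as in (2.16), we have

$$Q_k(a_i)=c_{k-1}c_{k-2}\cdots c_{k-n}\,Q_{k-n}(a_i).$$

Both $Q_{k-n}(a_i)$ and $Q_{k+1}(a_i)$ tend to $n+1$, so $1/L_k\sim e_{k-1}\cdots e_{k-n}$. Equation (2.17) then gives $e_{k+1}/e_k\to1$, and hence $1/L_k\sim e_k^n$. It follows that

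$$e_{k+1}^{-n}-e_k^{-n}=e_k^{-n}[(1-1/L_k)^{-n}-1]\to n,$$

which implies (2.12).

The upper bound on $w$ and all the lower bounds on errors used only the points $a_0,\dots,a_n,g$. The same sequence therefore serves for this finite set. This proves Theorem 3.

In the last theorem, $P_k$, $Q_k$ and $\Delta_k$ denote the quantities that are held after step (i) of RDC.

**THEOREM 4.** *The RDC algorithm gives $\Delta_k\to\Delta^*$ from every admissible start. Moreover:*

(a) *If a best approximation exists, and $\kappa^*=\kappa(Q^*)$, then*

$$\kappa(Q_k)\le2\kappa^*,\qquad e_{k+1}\le\left(1-\frac1{2(\kappa^*)^2}\right)e_k$$

*for all $k$, and $e_{k+1}=o(e_k)$.*

(b) *If in addition $X$ is finite or the Haar condition holds, then*

$$e_{k+1}\le4\gamma\kappa^*e_k^2 \tag{2.18}$$

*for all $k$, where $\gamma$ is the constant of Lemma 3. Under the Haar condition we also have $\|R_k-R^*\|\le2\gamma\kappa^*e_k$. In particular, both bounds hold for every continuous function on an interval in the classical case.*

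(c) *If $X$ is finite and there is no best approximation, the convergence is at least linear.*

*Proof.* Both subproblems have solutions by compactness. For step (ii) we use the fact that $w\ge0$ and $\Delta_k>0$ imply $0\le Q\le Q_k$.

Let $(P^+,Q^+)$ be admissible, with error $\Delta^+\le\Delta_k$, and let $\kappa^+=\kappa(Q^+)$. A multiple of this pair is feasible, with $t=\kappa^+$, in every problem (1.5) that has been solved so far. Hence $T\le\kappa^+$ and $\kappa(Q_k)\le2\kappa^+$.

Now scale the pair so that $\max(Q^+/Q_k)=1$. It satisfies (1.6), and $Q^+/Q_k\ge1/[2(\kappa^+)^2]$. Therefore

$$w_k\ge\frac{\Delta_k-\Delta^+}{2(\kappa^+)^2}. \tag{2.19}$$

Thus $w_k>0$ unless $\Delta_k=\Delta^*$, and (2.2) shows that the iterates remain admissible. Since $L_k\le1$ in step (ii), and step (i) does not increase the error, (2.3) gives

$$\Delta_{k+1}\le\Delta_k-w_k. \tag{2.20}$$

By (2.19) and (2.20), the limit of $\Delta_k$ cannot exceed the error of any admissible pair, so it is $\Delta^*$. The choice $\Delta^+=\Delta^*$ gives the two inequalities of (a).

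Suppose next that a pair satisfies $|f\hat Q-\hat P|\le\Delta^*|\hat Q|$ and $|\hat Q-Q_k|\le\rho Q_k$. If $\rho<1$, then $(\hat P,\hat Q)/(1+\rho)$ satisfies (1.6), and it satisfies (1.4) with $w=e_k(1-\rho)/(1+\rho)$. Hence (2.20) gives

$$e_{k+1}\le2\rho e_k, \tag{2.21}$$

and this bound is trivial if $\rho\ge1$.

When a best approximation exists, the bound on $\kappa(Q_k)$ confines the pairs $(P_k,Q_k)/\|Q_k\|$ to a compact set of admissible pairs. All their limit points are best approximations. We may therefore take $\rho=\rho_k\to0$ in (2.21), which completes (a).

Under the hypotheses of (b), Lemma 3 allows us to take $\rho=\gamma e_k\kappa(Q_k)\le2\gamma\kappa^*e_k$, and (2.18) follows. The bound on $\|R_k-R^*\|$ is obtained by dividing the inequality in (2.10) by $\min Q_k$.

For (c), the pair of Lemma 4 satisfies (1.6) and shows that $w_k\ge\mu e_k/2$ for large $k$. By (2.20), $e_{k+1}\le(1-\mu/2)e_k$. This proves Theorem 4.

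In the normal classical case, RDC eventually solves only one linear program per iteration. Indeed, Lemma 3 then shows that $\kappa(Q)\to\kappa^*$ along any admissible sequence whose errors tend to $\Delta^*$. If (1.5) were solved infinitely often, $T$ would tend to $\kappa^*$, and the test in step (i) would eventually always fail.

## 3. Numerical results

The case $n=1$ of Theorem 3 is a familiar problem. The simplex is the interval $-1\le x\le1$, the basis is $\{1,x\}$, and the function is $2|x|-1$. Replacing $P$ by $(P+Q)/2$, we obtain the approximation of $|x|$ by a ratio of two linear polynomials. The best approximation is the constant $\frac12$, its defect is 1, and $\Delta^*=\frac12$.

We take the starting approximation $P_0=Q_0=1$ that is used in [1]. Its error is larger than the one in the proof of Theorem 3. However, that proof needs only $e_kQ_k\le1$ for the function (2.13), and this still holds because there $e_0=1$, $Q_0=1$ and $e_1=\frac13$. Equations (2.16) and (2.17) give, by induction,

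$$Q_k(x)=1+(-1)^k(1-2c_k)x,\qquad \Delta_k=\frac1{2(1-c_k)}, \tag{3.1}$$

where $c_0=\frac12$ and $c_{k+1}=c_k(1-c_k)$. Table 1 is calculated from these formulae.

TABLE 1. *A sequence of ODC iterates for $|x|$ on $[-1,1]$, with $m=n=1$*

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\Delta_k$ | 1.00000 | 0.66667 | 0.61538 | 0.58986 | 0.57414 | 0.56335 |
| $\min Q_k$ | 1.00000 | 0.50000 | 0.37500 | 0.30469 | 0.25827 | 0.22492 |

The relative excess $h_k=2\Delta_k-1$ satisfies $1/h_{k+1}=1/h_k+1+h_k$, and therefore

$$k+1\le1/h_k\le k+2+\log k,\qquad k\ge1.$$

More than 499,000 iterations are needed to bring $\Delta_k$ within $10^{-6}$ of $\Delta^*$. The stopping test $\Delta_k-\Delta_{k+1}<10^{-4}\Delta_k$ of [1] becomes $h_kh_{k+1}<10^{-4}$, so it is met while the error is still about one per cent too large.

The pole of $R_k$ approaches the two ends of the interval alternately. By (2.15) and (2.16), $R_k=1$ at the nearer end for every $k\ge1$. Thus the approximations themselves do not converge uniformly to the best one, which Theorem 4 shows cannot happen with RDC.

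In fact RDC solves all the problems of Theorem 3 in one iteration. Scale $Q_k$ so that $Q_k(g)=1$. The value $w=e_k$ in (2.14) is attained by $(0,Q_k)$, and it requires $Q(g)=1$. Condition (1.6) then forces $Q=Q_k$, and (2.14) forces $P=0$.

These examples establish the worst case and should not be taken as typical. Their ODC subproblems have many solutions, and (2.16) selects an unfavourable vertex of the set (2.15). We have not determined the worst rate under a prescribed rule for resolving ties, nor whether the exponent $1/d$ is sharp on an interval for $d\ge2$. We have also made no machine comparison of the two algorithms.

The proof of Theorem 1 uses only (2.1)–(2.3) and the fact that the denominators form a bounded set in a space of dimension $n+1$. This has two further consequences.

First, the subproblems need not be solved exactly, which matters when $X$ is infinite. If each accepted triple is feasible and achieves at least a fixed fraction $\theta>0$ of the greatest $w$, then (2.4) holds with $\theta\eta$ in place of $\eta$.

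Second, the theorem applies to the corresponding algorithm of Crouzeix, Ferland and Schaible [5] for minimizing $\max_{x\in X}G(z,x)/Q(z,x)$ over those $z$ in a compact set for which $Q(z,\cdot)>0$. It suffices that $G$ and $Q$ are continuous, that $G\ge0$, and that the functions $Q(z,\cdot)$ lie in a fixed space of dimension $n+1$. One replaces $|fQ-P|$ by $G$ and takes $M=\max|Q|$. No uniform positive lower bound on the denominators is required.

## REFERENCES

[1] I. BARRODALE, M. J. D. POWELL AND F. D. K. ROBERTS, *The differential correction algorithm for rational $\ell_\infty$-approximation*, SIAM J. Numer. Anal., 9 (1972), pp. 493–504.

[2] E. W. CHENEY, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.

[3] E. W. CHENEY AND H. L. LOEB, *Two new algorithms for rational approximation*, Numer. Math., 3 (1961), pp. 72–75.

[4] E. W. CHENEY AND M. J. D. POWELL, *The differential correction algorithm for generalized rational functions*, Constr. Approx., 3 (1987), pp. 249–256.

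[5] J.-P. CROUZEIX, J. A. FERLAND AND S. SCHAIBLE, *A note on an algorithm for generalized fractional programs*, J. Optim. Theory Appl., 50 (1986), pp. 183–187.

[6] S. N. DUA AND H. L. LOEB, *Further remarks on the differential correction algorithm*, SIAM J. Numer. Anal., 10 (1973), pp. 123–126.

[7] S.-I. FILIP, Y. NAKATSUKASA, L. N. TREFETHEN AND B. BECKERMANN, *Rational minimax approximation via adaptive barycentric representations*, SIAM J. Sci. Comput., 40 (2018), pp. A2427–A2455.

[8] M. GUGAT, *The Newton differential correction algorithm for rational Chebyshev approximation with constrained denominators*, Numer. Algorithms, 13 (1996), pp. 107–122.

[9] R. HETTICH AND P. ZENCKE, *An algorithm for general restricted rational Chebyshev approximation*, SIAM J. Numer. Anal., 27 (1990), pp. 1024–1033.

[10] A. J. HOFFMAN, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

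[11] E. H. KAUFMAN, JR. AND G. D. TAYLOR, *Uniform approximation by rational functions having restricted denominators*, J. Approx. Theory, 32 (1981), pp. 9–26.
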